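# Cutting planes for the penalty Lagrangian: worst-case dependence on the number of constraints

Claude

*Autonomous unpublished manuscript*

We ask whether a large penalty factor $r$ can free the dual cutting plane method from its exponential dependence on the number $m$ of constraints of a convex program. We assume exact minimizations, quadratic growth with modulus $\mu$ about a unique dual solution, and $r\mu\ge5$. We count the steps needed to reach a fixed relative accuracy, in the worst case over problems and compact convex search sets.

With tangent planes of the smoothed dual and arbitrary resolution of ties, the count is exponential in $m$, however large $r$ is. If ties are resolved consistently, for instance lexicographically, it is $\exp(m^{1-o(1)})$ for bounded $r\mu$, but $\exp(m^{2/3+o(1)})$ for $r\mu\ge m^{1/3}$. If the same minimizers are used to cut the ordinary dual, the count is polynomial for $r\mu\ge\sqrt m$, and superpolynomial under every tie rule for $r\mu=o(\sqrt{m/\log m})$. The lower bounds valid for every tie rule use specially constructed polytopes as search sets.

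## 1. Introduction

Consider the problem

$$\text{minimize } f_0(x)\text{ over }x\in X,\quad\text{subject to } f_i(x)\le0,\ i=1,\dots,m,\tag{P}$$

where the set $X$ and the functions $f_i$ are convex. Rockafellar [11] associates with it the penalty Lagrangian and its dual function,

$$L_r(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[(y_i+2rf_i(x))_+^2-y_i^2\big],\qquad g_r(y)=\inf_{x\in X}L_r(x,y).$$

Each minimization of $L_r(\cdot,y)$ supplies a tangent plane of the smooth concave function $g_r$. In [11, Section 4] he mentions two ways of using such information: a cutting plane algorithm, and procedures that exploit the curvature of the majorants $L_r(x,\cdot)$. The second suggestion leads to the method of multipliers, whose rate improves without limit as $r$ grows [12]. Our question is what a large $r$ does for cutting planes.

The cutting plane method of Cheney and Goldstein [1] and Kelley [7] can be exponentially slow. The standard example, due to Nemirovski (see [10, Section 3.3]), combines a nonsmooth function with an unfavorable choice among the solutions of the master problems. The known remedies alter the master problem. One can stabilize it [3, 9], keep a strongly convex term in it [14], or replace its solution by a center of the region still to be searched (see [5]).

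Here the master problem keeps its classical form, and only the generation of cuts is changed. Nonlinear subproblems have been used in this way in column generation [4], but we know of no analysis of the dependence on $r$ and $m$. There is reason for optimism: under quadratic growth, $2r(\max g_r-g_r)$ tends to a spherical quadratic as $r\to\infty$, and a single multiplier step then almost solves the dual.

We study two methods, (A) and (B), which cut $g_r$ and the ordinary dual function $g_0$ respectively. Let $\theta=1/(1+r\mu)\le1/6$, and let $N$ be the worst-case number of steps for a fixed relative accuracy $\varepsilon\le1/2$, under the assumptions of Section 2. We prove the following bounds on $1+\log N$, up to factors depending only on $\varepsilon$.

| Method | Ties | Lower bound | Upper bound |
|---|---|---|---|
| (A) | arbitrary | $m$ | $m$ |
| (A) | consistent | $m^{2/3}+\theta^2m/\log m$ | $(m\log m)^{2/3}+\theta m\log m$ |
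| (B) | arbitrary | $\theta^2m$ | $(1+\theta^2m)\log m$ |
| (B) | consistent | $\min\{\theta^2m,\theta m^{2/3}\}$ | $(1+\theta^2m)\log m$ |

The second row is the main result. Its proof also covers Kelley's method for minimizing $|v|^2$ over a compact convex set containing the origin. Even for this function the worst case is exponential, and consistent resolution of ties reduces it to $\exp(m^{2/3+o(1)})$ and no further.

## 2. The two cutting plane methods

Let $L_0$ be the ordinary Lagrangian, taken as $-\infty$ unless $y\ge0$, and let $g_0=\inf_xL_0(x,\cdot)$. Throughout, $m\ge2$, and $c,C$ denote positive absolute constants.

We assume that $g_0$ attains a finite maximum $\bar g$ at $\bar y$, and that

$$g_0(y)\le\bar g-\tfrac\mu2|y-\bar y|^2\quad\text{for }|y-\bar y|\le R.\tag{2.1}$$

Under the hypotheses of [11, Section 5], this holds for every $R$ with some $\mu>0$. We also assume $r\mu\ge5$.

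The search set $Y\subset\mathbb R^m_+$ is compact and convex, contains $\bar y$, and lies within distance $R$ of $\bar y$. The infimum defining $g_r(y)$ is assumed to be attained for $y\in Y$.

Both methods start from some $y^0\in Y$. Given $y^j$, they compute a minimizer $x^j$ of $L_r(\cdot,y^j)$. Put

$$u^j=\nabla g_r(y^j),\qquad h_j(y)=g_r(y^j)+u^j\cdot(y-y^j).$$

The point $y^k$ is a solution of the master problem

$$\text{maximize }\ \min_{j<k}h_j(y)\ \text{ over }y\in Y,\tag{A}$$

or, respectively,

$$\text{maximize }\ \min_{j<k}L_0(x^j,y)\ \text{ over }y\in Y.\tag{B}$$

Method (B) uses the master problem of generalized programming [2], with columns obtained from $L_r$.

By [11, Theorem 3.2] and its proof,

$$g_r(y)=\max_z\{g_0(z)-|z-y|^2/4r\}.\tag{2.2}$$

For $y=y^j$ the maximum is attained at $z^j=y^j+2ru^j$, and $u^j_i=\max\{f_i(x^j),-y^j_i/2r\}$. Thus $h_j(y)=f_0(x^j)+y\cdot u^j+r|u^j|^2$, and

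$$g_0(y)\le L_0(x^j,y)\le h_j(y)-r|u^j|^2=g_0(z^j)+u^j\cdot(y-z^j).\tag{2.3}$$

Applying the operation in (2.2) to the objective of (B) preserves its unconstrained maximizers and gives a majorant of $g_r$ lying below every $L_r(x^j,\cdot)$. In this sense (B) uses the curvature that (A) discards.

Fix $0<\varepsilon\le1/2$. For a given run, let $N$ be the least $k$ with $|y^k-\bar y|\le\varepsilon R$.

We call a run *consistent* if there is an asymmetric relation $\prec$ on $Y$ such that

- every set $\{y:y\prec y'\}$ is convex;
- for every $k\ge1$, we have $y^k\prec y$ for all other solutions $y$ of the $k$th master problem.

Choosing the lexicographically least solution, or the solution nearest a fixed point, gives consistent runs. In particular, a run whose master problems have unique solutions is consistent.

We work with the normalized quantities

$$v_j=\frac{y^j-\bar y}R,\qquad \zeta_j=\frac{z^j-\bar y}R,\qquad \ell_j(v)=\frac{2r}{R^2}\big[\bar g-h_j(\bar y+Rv)\big].$$

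Method (A) then minimizes $\max_{j<k}\ell_j$.

**Lemma 2.1.** *We have $|\zeta_j|\le\theta|v_j|$ and*

$$\ell_j(v)=v_j\cdot v-\tfrac12|v_j|^2-\zeta_j\cdot v+\omega_j,\qquad 0\le\omega_j\le\theta|v_j|^2.\tag{2.4}$$

*Proof.* Let $\delta=2rR^{-2}(\bar g-g_0(z^j))\ge0$. Taking $y=\bar y$ in (2.3) gives $\delta\le(v_j-\zeta_j)\cdot\zeta_j$. Hence $|\zeta_j|\le1$, and (2.1) gives $\delta\ge r\mu|\zeta_j|^2$. These inequalities imply $|\zeta_j|\le\theta|v_j|$.

By the equality in (2.3),
$$\ell_j(v)=\delta-\tfrac12|v_j-\zeta_j|^2+(v_j-\zeta_j)\cdot(v-\zeta_j).$$
This is (2.4), with $\omega_j=\delta+\frac12|\zeta_j|^2\le v_j\cdot\zeta_j$. ∎

## 3. Upper bounds by packing

Let $M(m,s)$ be the largest number of unit vectors in $\mathbb R^m$ whose pairwise inner products are at most $s$.

**Theorem 3.1.** *However ties are resolved,*

$$N\le M(m,5/6)\,\lceil\log_{4/3}(1/\varepsilon)\rceil\quad\text{for (A)},$$
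$$N\le M(m,3\theta)\,\lceil\log_2(1/\varepsilon)\rceil\quad\text{for (B)}.$$

*Proof.* Since $\bar y\in Y$, every master problem has value at least $\bar g$. Let $j<k$.

For (A), it follows that $\ell_j(v_k)\le0$, so
$$v_j\cdot v_k\le\tfrac12|v_j|^2+\theta|v_j||v_k|.$$
If the two norms differ by a factor of at most $4/3$, the cosine of the angle between the vectors is at most $5/6$.

For (B), (2.3) gives $(v_j-\zeta_j)\cdot(v_k-\zeta_j)\le0$, so
$$v_j\cdot v_k\le\theta|v_j|(|v_j|+|v_k|).$$
If the norms differ by a factor of at most 2, the cosine is at most $3\theta$.

In each case, divide $\{\varepsilon<|v|\le1\}$ into shells of the indicated ratio. ∎

We need only crude forms of the known estimates for $M$; see [6] for finer ones.

**Lemma 3.2.** *For $0<s\le5/6$,*
$$\tfrac12s^2m\le\log M(m,s)\le C\min\{m,\ (1+s^2m)\log m\}.$$

*Proof.* The caps $\{\xi:\xi\cdot w>s\}$ about the members $w$ of a maximal family cover the sphere, and each has measure at most $e^{-s^2m/2}$. This proves the lower bound. Comparison of volumes gives the upper bound $Cm$.

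For the remaining bound we may assume $m^{-1/2}\le s\le1/5$. Put $t=\lfloor22s^2m\rfloor+1\le m$, and suppose that a family has at least $s^{-2t-1}$ members. Let $Z$ be the inner product of two independently and uniformly chosen members. All moments of $Z$ are nonnegative, being squared norms of averaged tensor powers. Hence
$$\mathbb E|Z|^{2t+1}\le2\,\mathbb EZ_+^{2t+1}\le4s^{2t+1},$$
and therefore $\mathbb EZ^{2t}\le(2s)^{2t}$. Welch's inequality [13] gives
$$\mathbb EZ^{2t}\ge\binom{m+t-1}{t}^{-1}\ge\Big(\frac t{2em}\Big)^t.$$
Thus $t\le8es^2m$, a contradiction. So $M(m,s)<s^{-2t-1}$. ∎

## 4. A subexponential bound for consistent runs

**Theorem 4.1.** *There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that every consistent run of (A) satisfies*
$$1+\log(N+1)\le C_\varepsilon\big[(m\log m)^{2/3}+\theta m\log m\big].$$

Consistency enters only through the next lemma. Put $\tau_k=\max_{j<k}\ell_j(v_k)$. These master values are nondecreasing and lie in $[-2,0]$. An *interval* will mean a set $W$ of consecutive indices, and $\operatorname{co}W$ will denote the convex hull of $\{v_i:i\in W\}$.

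**Lemma 4.2.** *In a consistent run, let $W\subset\{1,\dots,N-1\}$ be a nonempty interval and $k=1+\max W$. For every $a\in\operatorname{co}W$, some $j\in W$ satisfies $\ell_j(a)\ge\tau_k$.*

*Proof.* Suppose not, and write $a=\sum_{i\in W}\lambda_iv_i$ as a convex combination. For $j<\min W$,
$$\ell_j(a)\le\sum\lambda_i\tau_i\le\tau_k.$$
Since the $k$th master value is $\tau_k$, the point $a$ solves that master problem, and $\tau_i=\tau_k$ whenever $\lambda_i>0$.

For such $i$, the point $v_k$ also solves the $i$th master problem. It differs from $v_i$, because $\ell_i(v_i)>0\ge\ell_i(v_k)$. Hence $v_i\prec v_k$, and by convexity $a\prec v_k$. This contradicts the choice of $v_k$. ∎

*Proof of Theorem 4.1.* We shall show that a long interval contains a fairly long subinterval whose convex hull is farther from the origin. Put
$$\gamma=\max\{8\theta,(m\log m)^{-1/3}\}.$$
If $\gamma>\varepsilon^2/100$, the assertion follows from Section 3. Assume otherwise.

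Divide $\{1,\dots,N-1\}$ into at most $1+8/\gamma$ intervals, on each of which $\tau_k$ varies by at most $\gamma/4$. Fix one of them, let $\tau$ be its least master value, and put $b_j=\frac12|v_j|^2+\tau$. All indices below belong to this interval. Lemmas 2.1 and 4.2 give

$$v_i\cdot v_j\le b_i+\gamma/2\quad(i<j),\tag{4.1}$$
$$\max_{j\in W}(v_j\cdot a-b_j)\ge-\gamma/2\quad(W\text{ an interval},\ a\in\operatorname{co}W).\tag{4.2}$$

By (4.1), $|v_i-v_j|^2\ge|v_j|^2-\gamma$ for $i<j$. Thus the points are at least $\varepsilon/2$ apart.

Let $E(W)$ be the squared distance from the origin to $\operatorname{co}W$. Let $F(t)$ be the greatest length of an interval with $E(W)\ge t$, so that $F(t)=0$ for $t>1$. We claim that, for $t\ge0$,

$$F(t)+1\le K_1K_2\,[F(t+\gamma)+1],\tag{4.3}$$

where
$$K_1=2+M(m,80\gamma/\varepsilon^2),\qquad K_2=\lfloor2^{16/\gamma}\rfloor+1.$$

Let $E(W)\ge t$, and let $a$ be the point of least norm in $\operatorname{co}W$. Then $v_j\cdot a\ge|a|^2\ge t$ for $j\in W$. Call $j\in W$ *low* if $b_j\le t+4\gamma$. For low indices $i<j$,
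$$(v_i-a)\cdot(v_j-a)\le b_i+\gamma/2-|a|^2\le5\gamma.$$
At most one of the vectors $v_j-a$ has norm less than $\varepsilon/4$. There are therefore at most $K_1-1$ low indices. Deleting them splits $W$ into at most $K_1$ intervals, possibly empty. To prove (4.3), it suffices to show that each of these has length less than $K_2[F(t+\gamma)+1]$.

Suppose that one of them, $W'$, contains $L$ adjacent pieces of length $F(t+\gamma)+1$. The convex hull of the $l$th piece contains a point $a_l$ with $|a_l|^2<t+\gamma$. Define
$$w_{jl}=(v_j\cdot a_l-b_j+\gamma)_+,\qquad j\in W',\ 1\le l\le L.$$
We estimate the sum of these weights in two ways.

First fix $l$, and let $q$ be the number of positive weights $w_{jl}$. If $i<j$ both have positive weight, (4.1) gives
$$(v_i-a_l)\cdot(v_j-a_l)\le-w_{il}-w_{jl}+t+\tfrac72\gamma-b_j\le-w_{il}-w_{jl}.$$
Expanding the squared norm of the sum of these $q$ vectors, we obtain
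$$0\le4q-2(q-1)\sum_jw_{jl}.$$
A single weight is at most 1. Hence $\sum_jw_{jl}\le4$ in all cases, and the total weight is at most $4L$.

Next let $J$ be any block of consecutive pieces. Apply (4.2) to their union and to the average of the points $a_l$, $l\in J$. This produces an index $j$ in the union with
$$\sum_{l\in J}w_{jl}\ge\gamma|J|/2.$$
Start with all $L$ pieces, select such an index, delete the piece containing it, and repeat on the blocks to its left and right. The selected indices are distinct, and they form a binary tree with $L$ nodes.

The sum of the block sizes equals the sum of the depths of the nodes, the root having depth 1. The $i$th node in order of depth has depth at least $\log_2i$, so this sum is at least $\log_2L!\ge\frac12L\log_2L$. Consequently
$$\tfrac14\gamma L\log_2L\le4L.$$
Thus $L<K_2$, which proves (4.3).

Finally, apply (4.3) $\lfloor1/\gamma\rfloor+1$ times, starting from $t=0$. By Lemma 3.2,
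$$\log(F(0)+1)\le C_\varepsilon\big(\gamma m\log m+\gamma^{-1}\log m+\gamma^{-2}\big).$$
Since $N-1\le(1+8/\gamma)F(0)$, the choice of $\gamma$ gives the theorem. ∎

## 5. Lower bounds

Let $\bar y=(10,\dots,10)$ and $X=\mathbb R^m$, and consider

$$\text{minimize }\frac1{2\mu}|x|^2-\bar y\cdot x\quad\text{subject to }x_i\le0,\ i=1,\dots,m.\tag{Q}$$

In this section we write $y=\bar y+v$, without dividing by $R$. For $y\ge0$ we have $g_0(y)=-\frac\mu2|v|^2$, so (2.1) holds. For $|v|\le4$, the minimizer of $L_r(\cdot,y)$ is $-\mu v/(1+2r\mu)$. If the earlier iterates are $\bar y+p_j$, both methods therefore minimize

$$\max_j\,(p_j\cdot v-s|p_j|^2),\qquad s=\begin{cases}1/2&\text{for (A)},\\ 1/(2+4r\mu)&\text{for (B)}.\end{cases}\tag{5.1}$$

For (B), $\theta/4\le s\le\theta/2$. The first result adapts Nemirovski's example to (Q).

**Theorem 5.1.** *For (Q), with $Y$ the unit ball about $\bar y$ and $R=1$, each method has a run with $N\ge M(m-1,s/4)$.*

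*Proof.* Start at $\frac23e$, where $|e|=1$. The next point is $-e$. The maximum of these two cuts has minimum value $-2s/3$, attained on the hyperplane $e\cdot v=-s/3$.

Choose $M(m-1,s/4)$ unit vectors $w_k\perp e$ with pairwise inner products at most $s/4$, and put
$$p_k=-\tfrac s3e+\sqrt{1-s^2/9}\,w_k.$$
For $j\ne k$ we have $p_j\cdot p_k-s\le s^2/9+s/4-s\le-2s/3$. These unit vectors can therefore be chosen in succession as solutions of the master problems. ∎

The remaining lower bounds do not depend on ties.

**Theorem 5.2.** *In each of the following cases, with $R=7/2$, there are a polytope $Y$ and a starting point such that the first $n$ iterates are uniquely determined and lie farther than $R/2$ from $\bar y$.*

(a) *Either method applied to (Q), with $1+\log n\ge c\min\{s^2m,\ sm^{2/3}\}$.*

(b) *Method (A) applied to a suitable problem satisfying (2.1), having a strongly convex $C^\infty$ objective and the constraints $x\le0$, with $1+\log n\ge c\,\theta^2m/\log m$.*

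Both parts follow from one construction. Its last step uses a hierarchy of small perturbations, in the spirit of Klee and Minty [8]. Put $K=2000$.

**Lemma 5.3.** *Suppose that the integer $D$ and the numbers $s,\gamma,\alpha$ satisfy*
$$1\le D\le m/20,\qquad0<\gamma\le s\le\tfrac12,\qquad D\gamma^2\le s,\qquad\alpha\in\{1,\gamma\}.$$
*Let $\beta_0,\dots,\beta_{2D}\ge0$ satisfy $\sum\beta_l^2\le1/4$, and let them all vanish if $\alpha=1$. Put*
$$\sigma(t)=\alpha\gamma+t\gamma^2+\gamma\sum_{l=0}^t\beta_l,$$
*and assume*
$$m\,\sigma(t)^2\ge K(t+\log2D)\qquad(0\le t<D).\tag{5.2}$$

*Then there are points $p_0,\dots,p_{n-1}\in\mathbb R^m$, with $n\ge2^D$ and $2\le|p_j|\le3.1$, and vectors $q_j$ with $|q_j|^2\le\sum\beta_l^2$, such that the functions*
$$\ell_j(v)=p_j\cdot v-s|p_j|^2+q_j\cdot(v-p_j)\tag{5.3}$$
*have the following property. For $1\le k<n$, the point $p_k$ is the only minimizer of $\max_{j<k}\ell_j$ over $P=\operatorname{conv}\{0,p_0,\dots,p_{n-1}\}$, and the minimum is less than $-5s$.*

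*Proof. Step 1: a tree of points.* The starting point will carry the index $*$. The other points are indexed by *nodes*, meaning nonempty binary words of length at most $D$. The parent of $w0$ and $w1$ is $w$.

Define sets of nodes by $S(0)=\emptyset$ and
$$S(w0)=S[w]\ \ (w\text{ nonempty}),\qquad S(w1)=S[w0],$$
where $S[k]=S(k)\cup\{k\}$. Put $n_k=|S(k)|<2D$. As $u$ runs through $S[k]$ in dictionary order, $n_u$ takes the values $0,\dots,n_k$, and $S(u)$ consists of the preceding members.

Fix a unit vector $e_*$. For every word $w$ of length at most $D$, in dictionary order and starting with the empty word, generate a triple
$$G_w=(e_{w0},e_{w1},e'_w).$$
Each vector is chosen uniformly among the unit vectors orthogonal to $e_*$, to the preceding members of its triple, and, if $w$ is nonempty, to $G_\emptyset$ and all $G_u$ with $u\in S(w)$. The available dimension is at least $m-6D-4\ge m/2$. For each node $k$, the vector $e_*$ and the triples $G_\emptyset$ and $G_u$, $u\in S[k]$, form an orthonormal system.

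Put
$$\kappa_0=\gamma^2/\alpha,\qquad\kappa_1=(2\gamma^2-\gamma\kappa_0)/\alpha,\qquad b_k=\alpha\gamma+n_k\gamma^2\le3s,$$
and define
$$a_k=\gamma\sum_{u\in S(k)}e_u+\alpha e_k+\kappa_0e_{k0}+\kappa_1e_{k1}+\rho_ke'_k,$$
$$p_k=a_k-se_*,\qquad q_k=\sum_{u\in S[k]}\beta_{n_k-n_u}e_u.$$
Here $\rho_k>0$ is the nonrandom number for which $|p_k|^2=6+s+b_k/s\le9.5$. It exists because the other terms contribute less than 4. Also put $p_*=2e_*$, $q_*=0$ and $\tau=-6s$.

For nodes $j,k$ we have $\ell_*(p_k)=\tau$ and
$$\ell_j(p_k)-\tau=a_j\cdot a_k-b_j+q_j\cdot(a_k-a_j).\tag{5.4}$$
This quantity is

1. zero if $k$ is the parent of $j$, or if $j=w0$ and $k$ begins with $w1$;
2. positive if $j$ is a prefix of $k$, including the case $j=k$;
3. negative if $k$ is a proper prefix of the parent of $j$.

Indeed, each of these pairs lies in one orthonormal system. In case 1, the choice of $\kappa_0,\kappa_1$ gives $a_j\cdot a_k=b_j$. In case 2 we have $a_j\cdot a_k\ge b_j+\gamma\kappa_0$. In case 3, let $i$ be the child of $k$ that is a prefix of $j$; then $a_j\cdot a_k\le a_i\cdot a_k=b_i<b_j$.

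The last term of (5.4) is present only if $\alpha=\gamma$. Then $\kappa_0=\kappa_1=\gamma$, so the coefficient of each $e_u$ in $a_k$ is either $\gamma$ or zero. That term therefore vanishes in cases 1 and 2 and is nonpositive in case 3.

*Step 2: pruning.* Suppose that $k$ begins with $w1$, and that $j$ consists of $w0$ followed by $t+1\ge1$ further letters. Write $a_k=a'+a''$, where $a'$ collects the terms from the triples $G_u$ with $u$ a prefix of $w$. Then $a_j\cdot a'=n_{w1}\gamma^2$ and $n_j\ge n_{w1}+t$. Moreover, the last $t+1$ members of $S[j]$ do not occur in $a'$. Hence
$$\ell_j(p_k)-\tau\le-\sigma(t)+(a_j+q_j)\cdot a''.$$

All vectors in $a''$ are generated after those in $a_j+q_j$. Their coefficients have squares summing to at most 10, and $|a_j+q_j|\le4$. For a uniform unit vector $\xi$ in a subspace of dimension $d$, the standard estimate $\mathbb Ee^{v\cdot\xi}\le e^{|v|^2/2d}$ holds. Successive conditioning and Markov's inequality now give
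$$\Pr\{\ell_j(p_k)\ge\tau\}\le e^{-m\sigma(t)^2/640}.$$

Call $k$ *bad* if this event occurs for some such $j$. For given $k$ and $t$ there are at most $D2^{t+1}$ choices of $j$. By (5.2), the probability that $k$ is bad is at most
$$\sum_{t\ge0}D2^{t+1}e^{-3t}(2D)^{-3}\le\frac1{2D}.$$
Retain the nodes that have no bad prefix, themselves included. Each node is retained with probability at least $1/2$, so some outcome retains at least $2^D-1$ nodes. Fix such an outcome and discard the other nodes. The retained nodes are closed under taking nonempty prefixes.

Put $*$ first and arrange the nodes in postorder. Thus $j<k$ if $k$ is a proper prefix of $j$, or if $j$ begins with $w0$ and $k$ with $w1$ for some $w$. Let $T_k$ consist of $*$ and the nodes $j<k$ whose parent is empty or does not precede $k$. These nodes are exactly those in case 1. We have proved that, for $j<k$,
$$\ell_j(p_k)=\tau\ \text{ if }j\in T_k,\qquad\ell_j(p_k)<\tau\ \text{ otherwise}.\tag{5.5}$$

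*Step 3: removing ties.* Put $\pi(*)=0$ and $\pi(j)=n_j+1$. A child has larger $\pi$ than its parent. Also,
$$j\in T_k,\ j<l<k\quad\Longrightarrow\quad j\in T_l\ \text{ and }\ \pi(l)>\pi(j),\tag{5.6}$$
since then either $j=*$ or $j\in S(l)$.

The gradients $p_j+q_j$, $j\in T_k$, are linearly independent. Indeed, they are expressed in one orthonormal system, each node $j$ has its own vector $e'_j$, and $p_*\ne0$.

For small $\eta>0$, set
$$\tau_k=\tau+\sum_{*<l<k}\eta^{2\pi(l)+1}.$$
Keep $p_*$ and the $q_j$ fixed. Proceeding in order, replace $p_k$ by the nearest point satisfying $\ell_j(p_k)=\tau_k$ for all $j\in T_k$, where each $\ell_j$ is defined by (5.3) using the already modified $p_j$. By linear independence and induction, the modified points exist and tend to the original ones as $\eta\to0$. All strict inequalities above persist, so
$$\max_{j<k}\ell_j(p_k)=\tau_k<-5s.$$

Consider the affine function
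$$\Phi_k=\sum_{j\in T_k}\eta^{2\pi(j)}(\ell_j-\tau_k),$$
which vanishes at $p_k$. We show that, for small $\eta$, it is positive at every other generator of $P$.

At $0$ and at $p_*$, the term $j=*$ has a positive limit and dominates the others.

At $p_i$ with $i>k$, let $d=\min\{\pi(l):k\le l<i\}$. The terms with $j\in T_i$ are positive, and the term $j=*$ is at least $\eta^{2d+1}$. Every other $j\in T_k$ has its parent in $[k,i)$. Thus $\pi(j)>d$, and its term is $O(\eta^{2d+2})$.

At $p_i$ with $*<i<k$, let $j$ be the shortest nonempty prefix of $i$ that precedes $k$. Then $j\in T_k$, and by case 2 its term is at least a positive constant times $\eta^{2\pi(j)}$. By (5.6), later members of $T_k$ contribute $O(\eta^{2\pi(j)+2})$. Earlier members are not descendants of $j$, so they precede $i$ and belong to $T_i$. They contribute $O(\tau_k-\tau_i)$. This is $O(\eta^{2\pi(j)+1})$, because every $l\in[i,k)$ equals $j$, descends from $j$, or lies between $j$ and $k$.

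Thus $\Phi_k>0$ on $P\setminus\{p_k\}$, and hence $\max_{j<k}\ell_j>\tau_k$ there. Numbering the points in order completes the proof. ∎

*Proof of Theorem 5.2.* We apply Lemma 5.3 and take $Y=\bar y+P$. If the value of $D$ below is zero, the assertion is trivial.

(a) Take $\alpha=1$ and
$$\gamma=\min\{s,(2K/m)^{1/3}\},\qquad D=\lfloor s\gamma m/2K\rfloor.$$
Then $D\gamma^2\le s$ and $D\le m/20$. If $\gamma=s$, we have $m\sigma(t)^2\ge2KD$. Otherwise $m\gamma^3=2K$, and
$$m\sigma(t)^2\ge m\gamma^2+2tm\gamma^3\ge2K\sqrt D+4Kt.$$
In both cases (5.2) holds. Since every $q_j$ vanishes, the cuts (5.3) are those of (5.1).

(b) Let $\beta=c_0\theta$, with $c_0$ a sufficiently small absolute constant. Take $s=1/2$ and
$$D=\Big\lfloor\frac{m\beta^2}{4K\log m}\Big\rfloor,\qquad\alpha=\gamma=\frac1{2\sqrt D},\qquad\beta_0=\beta,\qquad\beta_l=\frac\beta{\sqrt{l\log m}}\ \ (l\ge1).$$
Then $\sum\beta_l^2\le2\beta^2$ and $\sigma(t)^2\ge\gamma^2\beta^2(1+t/\log m)$, which gives (5.2).

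It remains to realize the cuts by a convex program. For $j<k$ we have $\ell_j(p_j)\ge2$, $\ell_j(p_k)<-5/2$ and $|\nabla\ell_j|<4$. The points are therefore more than 1 apart.

Fix a smooth radial cutoff $\chi$, equal to 1 near the origin and supported in the ball of radius $1/2$. Define
$$H(v)=\frac{1-\theta/4}{2r}\Big[\tfrac12|v|^2+\sum_j\chi(v-p_j)\,q_j\cdot(v-p_j)\Big].$$
The summands have disjoint supports, which avoid the origin. For small $c_0$, the Hessian of the bracket is within $\theta/4$ of the identity. Hence
$$(1-\theta/2)I\preceq2r\nabla^2H\preceq(1-\theta^2/16)I.$$

Let $H^*$ be the convex conjugate of $H$, and put
$$f_0(x)=H^*(-x)-r|x|^2-\bar y\cdot x.$$
This function is smooth and strongly convex. Its Hessian is at most $r\theta(1-\theta/2)^{-1}I\preceq\mu^{-1}I$. Thus $0\le f_0(x)+\bar y\cdot x\le|x|^2/2\mu$, which gives (2.1) for the constraints $x\le0$.

Where $\bar y+v+2rx>0$, we have $L_r(x,\bar y+v)=H^*(-x)+v\cdot x$. For $|v|\le4$, the stationary point $x=-\nabla H(v)$ lies in this region, and by convexity it is a global minimizer. Hence $g_r(\bar y+v)=-H(v)$. The tangent functions of $H$ at the points $p_j$ are the $\ell_j$, up to a common positive factor. Method (A) therefore follows the prescribed sequence. ∎

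**Corollary 5.4.** *Fix $0<\varepsilon\le1/2$ and let $m\to\infty$, with $r\mu\ge5$. Take the worst case over all problems, search sets and starting points allowed in Section 2.*

(a) *For (A) with arbitrary resolution of ties, $N=\exp(\Theta(m))$, however large $r$ is.*

(b) *For (A) with any tie rule giving consistent runs, $N=\exp(m^{1-o(1)})$ if $r\mu=m^{o(1)}$, and $N=\exp(m^{2/3+o(1)})$ if $r\mu\ge m^{1/3}$.*

(c) *For (B) with any tie rule, $N$ is polynomially bounded in $m$ if $r\mu\ge\sqrt m$, and superpolynomial if $r\mu=o(\sqrt{m/\log m})$.*

*Proof.* Combine Theorems 3.1, 4.1, 5.1 and 5.2 with Lemma 3.2. ∎

*Remark.* On (Q), the iterates of (A) do not depend on $r$. Letting $r\to\infty$ in Theorem 4.1, and using Theorems 5.1 and 5.2(a), gives the assertion in Section 1 about minimizing $|v|^2$.

The polytopes in Theorem 5.2 have about as many vertices as the runs have steps. They show that the upper bounds are essentially sharp over all search sets, in the ranges of Corollary 5.4. They leave open whether consistent runs are faster on a box or a ball. We have also not determined the exact dependence on $\varepsilon$ in Theorem 4.1, or the exponent for consistent runs of (A) between the two ranges of $r\mu$ in part (b) of the corollary.

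## References

[1] E.W. Cheney and A.A. Goldstein, "Newton's method for convex programming and Tchebycheff approximation", *Numerische Mathematik* 1 (1959) 253–268.

[2] G.B. Dantzig, *Linear programming and extensions* (Princeton University Press, 1963), Chapter 24.

[3] Y. Drori and M. Teboulle, "An optimal variant of Kelley's cutting-plane method", *Mathematical Programming* 160 (2016) 321–351.

[4] R. García, A. Marín and M. Patriksson, "Column generation algorithms for nonlinear optimization, I: Convergence analysis", *Optimization* 52 (2003) 171–200.

[5] A.V. Gasnikov et al., "How to look inside the black box: a survey of Yu.E. Nesterov's contributions", arXiv:2611.07114 (2026), Section 3.7.

[6] G.A. Kabatiansky and V.I. Levenshtein, "Bounds for packings on a sphere and in space", *Problems of Information Transmission* 14 (1978) 1–17.

[7] J.E. Kelley, "The cutting-plane method for solving convex programs", *Journal of the Society for Industrial and Applied Mathematics* 8 (1960) 703–712.

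[8] V. Klee and G.J. Minty, "How good is the simplex algorithm?", in: *Inequalities III* (Academic Press, 1972) 159–175.

[9] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, "New variants of bundle methods", *Mathematical Programming* 69 (1995) 111–147.

[10] Yu. Nesterov, *Introductory lectures on convex optimization* (Kluwer, 2004).

[11] R.T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization", *Mathematical Programming* 5 (1973) 354–373.

[12] R.T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming", *Mathematics of Operations Research* 1 (1976) 97–116.

[13] L.R. Welch, "Lower bounds on the maximum cross correlation of signals", *IEEE Transactions on Information Theory* 20 (1974) 397–399.

[14] S. Zhou, S. Gupta and M. Udell, "Limited memory Kelley's method converges for composite convex and submodular objectives", *Advances in Neural Information Processing Systems* 31 (2018).
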